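# EXPONENTIAL FEEDBACK COSTS IN PARALLEL MASKED GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked generator may need its earlier values to decide which positions to fill together. We determine how much it must learn about those values in the worst case. The target is known, each round irreversibly commits independent draws from exact per-position conditionals, and feedback is the directed information from values to batches. We construct a four-symbol target of length $L$ that can be sampled exactly in three rounds. Once $s$ exceeds a constant, every randomized decoder for it with at most $L/s$ rounds and total-variation error at most $1/8$ needs $\min\{2^{\Omega(s)},\Omega(L)\}$ bits of feedback. Below a small multiple of $L/\log L$ rounds, the schedule must carry $\Omega(L)$ bits about the output, where the previous bound was logarithmic. Conversely, for any fixed alphabet and fixed positive error, every target admits speedup $s$ with $2^{O(s)}$ bits of feedback, for $s$ up to a small multiple of $\log L$.

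## 1 INTRODUCTION

Masked diffusion models save time by filling many positions in one round (Sahoo et al., 2024; Nie et al., 2025). Their accuracy depends on which positions share a round. Anonymous (2027) proved that this choice must sometimes depend on generated values. Their four-symbol target has an exact three-round sampler, while schedules that ignore values need $\Omega(L/\log L)$ rounds. However, reading $O(\log L)$ bits removes that entire gap. Their information lower bounds are therefore logarithmic, and a constant information budget per round forces only $\Omega(\log L)$ rounds. Is so little feedback always enough for a three-round target, and what does each further factor of speedup cost?

Earlier theory addresses neighboring questions. Entropy profiles bound the error of random unmasking (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026). Wen et al. (2026) study deterministic value-dependent policies. Li et al. (2026) and Wu (2026) show that averaging over random schedules improves the output law on particular targets. Random codes give query lower bounds when the target is unknown (Anari et al., 2024; Xun & Price, 2026). Closest to our construction, Chen & Wang (2026) exploit the logarithmically short window in which a random codeword becomes identifiable, against a sampler with an approximate oracle. Our scheduler knows the whole codebook and has exact conditionals.

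Our starting point is that a known target can still produce unpredictable warnings. In a mixture of random codes of many rates, codewords repeatedly begin to fit the generated values, and almost all of them then stop fitting. An accurate decoder must slow down for the one that succeeds. With batches of size $s$, it has to react to exponentially many candidates. We hide this mixture inside a three-round target whose shortcut takes a linear number of bits to describe.

The paper has three results.

- **Speedup requires exponential feedback, even on a three-round target.** At error $1/8$, any speedup $s$ above a constant costs $\min\{2^{\Omega(s)},\Omega(L)\}$ bits.
- **Short schedules must carry linear information.** On the same target, below a small multiple of $L/\log L$ rounds, the logarithmic bound on schedule information improves to the optimal order $L$. With a constant number of bits per round, the depth is $\Theta(L/\log L)$.
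- **Exponential feedback suffices.** For fixed alphabet and positive error, $2^{O(s)}$ bits give speedup $s$ on every target, up to logarithmic $s$.

## 2 Background and Problem

**Product commits.** We use the model of Anonymous (2027). The target $P$ is a known law on $L$ coordinates. In round $t$, a policy chooses a nonempty batch $B_t$ of hidden coordinates, using any earlier values and its own randomness. These coordinates are drawn independently from their exact conditionals given the revealed values, and are never revised. After a history of zero target probability, draws are uniform. Samplers that reject proposals, such as that of Anari et al. (2025), fall outside this model.

**Speed and accuracy.** A $T$-round policy finishes within $T$ rounds on every execution, and its speedup is $s=L/T$. Write $\mathsf A=(B_1,B_2,\dots)$ for its schedule, $X$ for its output, and $Q$ for the law of $X$. Its error is $\mathrm{TV}(P,Q)$. Computation is not charged. Logarithms are natural unless marked.

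**Feedback.** The feedback of a policy is the directed information (Massey, 1990)

$$\mathcal F=\sum_t I\big(B_t\,;\,X_{B_1\cup\dots\cup B_{t-1}}\mid B_1,\dots,B_{t-1}\big).$$

It is zero for a schedule that ignores values. It charges only for information that affects a batch, so a lower bound on $\mathcal F$ applies however the scheduler reads or summarizes the values.

**The open tradeoff.** We ask for the least feedback that guarantees speedup $s$ at a fixed error. Section 4 gives the lower bound and Section 5 the upper bound.

## 3 What Can Limited Feedback Change?

Let $Q_\sigma$ be the output law of a fixed schedule $\sigma$. Feedback measures the distance from a policy to the mixtures of fixed schedules.

**Lemma 3.1 (Comparison with fixed schedules).**

1. $\mathcal F=\min_\rho \mathrm{KL}\big(\mathrm{Law}(\mathsf A,X)\,\|\,\rho(\sigma)Q_\sigma(x)\big)$, and the minimum is attained at $\rho=\mathrm{Law}(\mathsf A)$.
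2. Suppose an event of $(\mathsf A,X)$ has probability at most $p<1$ under every fixed $T$-round schedule. Under a $T$-round policy, its probability is at most $(\mathcal F+\log2)/\log(1/p)$.
3. If an independent random tape and $m$ message bits determine the schedule, then $\mathcal F\le m\log 2$.

*Proof.* The joint law is $\pi(\sigma\|x)Q_\sigma(x)$, where $\pi(\sigma\|x)$ is the product of the conditional probabilities of the batches. By definition, $\mathcal F=\mathbb E\log[\pi(\mathsf A\|X)/\Pr(\mathsf A)]$. Replacing the denominator by $\rho(\mathsf A)$ adds $\mathrm{KL}(\mathrm{Law}(\mathsf A)\|\rho)$. This proves part 1.

If two laws give an event probabilities $a$ and at most $p$, data processing shows that their divergence is at least

$$a\log(1/p)-\log 2. \tag{1}$$

This proves part 2. For part 3, let $\rho$ draw the tape and choose uniformly among the at most $2^m$ schedules it permits. Then $\pi(\sigma\|x)\le2^m\rho(\sigma)$. □

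## 4 A Three-Round Target with Exponential Feedback Cost

### 4.1 The lower bound

**Theorem 4.1 (Feedback lower bound).** There are constants $c,s_0>0$ with the following property. For every sufficiently large $L=3N$, there is a target $P_L$, with at most four symbols per coordinate, that has an exact three-round sampler. Every randomized $T$-round policy with $\mathrm{TV}(P_L,Q)\le1/8$ satisfies:

1. If $s=L/T\ge s_0$, then $\mathcal F\ge\min\{2^{cs},cL\}$.
2. If $T\le cL/\log L$, then $\mathcal F\ge cL$ and $I(Z;\mathsf A)\ge cL$, where $Z$ is a designated $N$-bit part of the output.

Following Anonymous (2027), we call $Z$ the *route*. We also borrow their device of packing two bits into one indivisible coordinate.

### 4.2 A mixture of codes behind a hidden route

Let $K$ be the power of two with $N/2000<K\le N/1000$. For each $k\in\{K+1,\dots,2K\}$, the codebook has $2^k/K$ indexed codewords in $\{\pm1\}^N$, called *class $k$*. We draw all codewords independently and uniformly. We then fix a codebook satisfying Lemmas A.2, B.1 and C.1, each of which holds with probability $1-o(1)$.

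Let $W$ equal $\bot$ with probability $1/2$, and each class-$k$ codeword with probability $2^{-k-1}$. This law can be generated from $2K+1$ fair bits.

We hide those bits by coset coding (Ozarow & Wyner, 1984). Choose a binary $(2K+1)\times N$ matrix $G$ in which every nontrivial combination of rows has weight above $16K$. A random matrix works, by a union bound. Let $S\in\{\pm1\}^N$ be a uniform vector of *shares*, identified with a binary vector. Then $GS$ is uniform even given any $16K$ shares. Generate $W$ from $GS$. Set $Y=W$ if $W\ne\bot$, and otherwise draw $Y$ uniformly from $\{\pm1\}^N$. Any $16K$ shares are thus independent of $Y$.

Each *site* $i\in[N]$ has three coordinates: a header $(Z_i,R_i)\in\{0,1\}\times\{\pm1\}$ and two bits $X_i^0,X_i^1$. The headers are independent and uniform, independently of $(S,Y)$. The bits are

$$X_i^{Z_i}=R_iY_i,\qquad X_i^{1-Z_i}=(-1)^{Z_i}R_iS_i. \tag{2}$$

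This defines $P_L$. Equation (2) also reads off $S$ and $Y$ from an arbitrary output.

The exact sampler first reveals all headers. It next reveals all $X_i^{1-Z_i}$, which are independent fair bits and determine $W$. The remaining bits are then either deterministic or independent and fair, so a third round completes the sample.

### 4.3 From coordinates to observations

A site is *open* once its header and at least one of its bits are revealed. It is *observed* once its header and $X_i^{Z_i}$ are revealed, so that $Y_i$ is known. A round is *early* if it starts with fewer than $16K$ open sites.

After $u$ observations, a codeword is *alive* if it agrees with all of them. A class-$k$ codeword $v$ then has *depth* $k-u$ and *weight* $w_v=2^{u-k}$. If it is alive, its weight is its posterior odds against $\bot$. For an unobserved site $i$,

$$\beta_i:=\mathbb E_P[Y_i\mid\text{observations}]=\frac{\sum_{v\text{ alive}}w_vv_i}{1+\sum_{v\text{ alive}}w_v}. \tag{3}$$

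**Lemma 4.2 (Early rounds).** Given the history and the batch of an early round, the newly revealed $Z_i$ are independent and fair. Given these as well, the newly observed $Y_i$ are independent. Each has mean $0$ or $\beta_i$, evaluated at the start of the round. The batches and route bits determine which sites are observed and which mean applies.

*Proof.* Given $(Y_i,S_i)$, equation (2) is a bijection between headers and bit pairs, because $X_i^0X_i^1=(-1)^{Z_i}Y_iS_i$. An unopened site therefore carries no information about $(Y,S)$. An open site reveals exactly $Y_i$, $S_i$, or both. Fewer than $16K$ shares are known. Hence the singleton conditionals at site $i$ are computed with an unknown $Y_i$ of mean $\beta_i$ and an unknown $S_i$ that is fair and independent of it.

Different sites are drawn independently, so it suffices to consider what one site has already revealed.

- If nothing is revealed, all three singleton laws are uniform.
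- If the header is revealed, a new $Y_i$ has mean $\beta_i$.
- If only $X_i^a$ is revealed, $Z_i$ is fair. Given $Z_i=a$, the header reveals $Y_i$ with mean $\beta_i$. Given $Z_i\ne a$, observing $Y_i$ also requires the other bit, an independent fair draw.
- If both bits are revealed, drawing the header is equivalent to drawing $(Y_i,S_i)$. Since $S_i$ is fair, $Z_i$ is fair and independent of $Y_i$. □

List the observations of the early rounds by round, and within a round by site. Cut the list after $3K$ observations. Cut it sooner, at the start of an early round, if some unobserved site then has $|\beta_i|>1/10$. Call the resulting list the *run*. The run *locks* if it is cut for this second reason, or if a codeword is alive after $3K$ observations.

### 4.4 Why short schedules miss the codewords

About $2^j$ codewords reach depth $j$, and each then has a chance of about $2^{-j}$ to reach depth zero. The decoder can respond to such a codeword only if a round ends soon afterwards. A fixed schedule does this for a fraction $O(jT/K)$ of them. Responding to many more requires exponential feedback. When $j$ is a large multiple of $\log N$, candidates arrive at every step, and feedback no longer helps.

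The next two propositions make this precise. Put $J=3\lceil\log_2N\rceil$, and let $N$ be sufficiently large.

**Proposition 4.3 (Limited feedback).** There is a constant $j_0$ with the following property. Let $j$ be a multiple of $10$ with $j_0\le j\le(\log_2K)/10$. If $T\le10^{-5}K/j$ and $\mathcal F\le2^{j/10}/200$, the run locks with probability at most $1/8$.

**Proposition 4.4 (Arbitrary feedback).** If $T\le10^{-5}K/J$, the run locks with probability at most $1/8$.

Appendices B and C prove them.

*Proof of Theorem 4.1.* Suppose first that the run locks with probability at most $1/8$. Under $P_L$, the word $Y$ is a codeword with probability at least $1/2$. Under $Q$, this probability is at least $3/8$. If $Y$ is a codeword and the run does not lock, the early rounds make fewer than $3K$ observations. That event therefore has probability at least $1/4$.

A schedule $\sigma$ determines its first $16K$ opened sites, with ties broken by index. All of them open in early rounds. For each such site, let $a_i$ be the least index of a bit revealed by the time it opens. The site is observed by then if $Z_i=a_i$. Let $\mathcal L(\sigma)$ be the set of routes with fewer than $3K$ such matches. We have shown that

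$$\Pr\{Z\in\mathcal L(\mathsf A)\}\ge1/4.$$

By Hoeffding's inequality, $\mathcal L(\sigma)$ has uniform measure at most $e^{-3K}$. Under a fixed schedule, the relevant route bits are independent and fair by Lemma 4.2. Lemma 3.1 gives $\mathcal F\ge3K/4-\log2$.

Let $E$ be the set of routes whose $Q$-probability is at most $3\cdot2^{-N}$. The route is uniform under $P_L$, so $\frac23Q(Z\notin E)\le1/8$. The event $Z\in E\cap\mathcal L(\mathsf A)$ thus has probability at least $1/16$. Under the product of the laws of $Z$ and $\mathsf A$, it has probability at most $3e^{-3K}$. By (1),

$$I(Z;\mathsf A)\ge(3K-\log3)/16-\log2.$$

Proposition 4.4 now proves part 2, and also part 1 when $T\le10^{-5}K/J$.

In the remaining case, $s=O(\log N)$. Let $j$ be the largest multiple of $10$ not exceeding $\min\{(\log_2K)/10,\,10^{-5}K/T\}$. For $s\ge s_0$, we have $j\ge j_0$ and $j=\Omega(s)$. Either $\mathcal F>2^{j/10}/200$, or Proposition 4.3 applies and $\mathcal F=\Omega(L)$. Taking $c$ small and $s_0$ large completes the proof. □

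## 5 The Matching Upper Bound: Every Fixed-Alphabet Target

### 5.1 Random blocks with rare alarms

**Theorem 5.1 (Universal feedback bound).** For every $q\ge2$ and $\varepsilon\in(0,1)$, there is $C=C(q,\varepsilon)$ with the following property. If $s\ge1$ and $2^{Cs}\le L$, every target on $[q]^L$ has a randomized policy with

$$T\le L/s,\qquad \mathrm{TV}(P,Q)\le\varepsilon,\qquad \mathcal F\le2^{Cs}.$$

Its scheduler receives at most one message bit per round.

Put $b=\lceil5s\rceil$ and $n=C_0b^2$, where $C_0=C_0(q,\varepsilon)$ is a large integer. Order the coordinates uniformly at random and cut the order into *epochs*. Each epoch consists of $n$ *blocks* of size $b$, followed by $n$ singletons. Any leftover coordinates are singletons.

Before generating a block, let $\mu$ be its joint conditional law and $\mu^\otimes$ the product of its marginals. Raise an *alarm* if $\mathrm{KL}(\mu\|\mu^\otimes)>\tau$, for a threshold $\tau=2^{-O(b)}$. Independently, toss a coin with heads probability $1/b$. On an alarm or heads, split the block into singleton rounds. Otherwise commit it in one round. Appendix D specifies $\tau$ and adds caps on alarms and rounds.

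The coins make an alarm cost only $\log b$ in feedback. Accuracy needs a separate argument, since the usual entropy bound on the divergence is $b\log q$. We show that the errors of unsplit blocks largely cancel when the order is averaged out. To first order, an interaction is lost only when its last two coordinates share a block. This is the terminal tie of Anonymous (2027), and the closing singletons of each epoch make it unlikely.

### 5.2 The feedback–speedup frontier

**Corollary 5.2.** Fix $0<\varepsilon\le1/8$. Let $\mathcal F^*(L,s)$ be the least feedback that achieves speedup $s$ and error $\varepsilon$ on $P_L$. For sufficiently large $L$ and $s_0\le s\le L/3$,

$$\boxed{\min\{2^{cs},cL\}\le\mathcal F^*(L,s)\le\min\{2^{Cs},L\}.}$$

If the scheduler receives a fixed positive number of message bits per round, the least number of rounds is $\Theta(L/\log L)$.

*Proof.* The lower bound is Theorem 4.1. For the upper bound, use Theorem 5.1 when $2^{Cs}\le L$. Otherwise use the exact sampler, whose schedule is determined by $N$ bits.

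With a fixed number of bits per round, Lemma 3.1 gives $\mathcal F=O(T)$. Part 2 of Theorem 4.1 then excludes $T\le cL/\log L$. Theorem 5.1 with $s=(\log_2L)/C$ gives the matching bound. □

## 6 Conclusion

With exact product commits, a fixed alphabet of at least four symbols, and a fixed small error, the worst-case feedback cost grows exponentially with speedups up to order $\log L$. Three-round targets already attain this rate, and at larger speedups their cost saturates at order $L$. We have not matched the constants in the exponent. Our target also uses an exponentially large codebook, and it remains open whether a target with efficiently computable conditionals has the same frontier.

## REFERENCES

N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

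Anonymous. Near-linear adaptivity gaps in parallel masked generation. Under review for ICLR 2027.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. *COLT*, 2026.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1990.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

D. Li, B. Jin, and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.

G. Li and C. Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. *NeurIPS*, 2025.

J. Massey. Causality, feedback and directed information. *ISITA*, 1990.

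C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

S. Nie et al. Large language diffusion models. arXiv:2502.09992, 2025.

L. Ozarow and A. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. 2026.

## A Two Estimates for Runs

*Time $u$* means that $u$ observations have been made. Within a round, we expose the batch and the new route bits first, then the observations one at a time, and then the other values. Before each observation, we therefore know the sites and means of all observations left in its round. Observation $3K$ counts as the end of a round.

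The *bias* of an observation is the absolute value of its mean. Every bias in a run is at most $1/10$. Throughout, $N$ is sufficiently large and $o(1)$ terms are uniform over policies.

**Lemma A.1 (Survival).** Select a word using the information available at a stopping time. The conditional probability that it survives $r$ further observations, whose biases sum to at most $a$, is at most $e^a2^{-r}$. Without the restriction on the sum, the probability is at most $0.55^r\le2^{-0.86r}$.

*Proof.* The survival indicator times $\prod 2/(1+\text{bias})$ is a supermartingale. □

**Lemma A.2 (Deep codewords).** With probability $1-o(1)$ over the codebook, every partial word and unobserved site $i$ satisfy

$$\Big|\sum_{v\text{ alive, depth}>J}w_vv_i\Big|\le N^{-1/2}.$$

*Proof.* The contributions of the codewords are independent, centered, and bounded by $N^{-3}$. Their total variance is at most $\sum_{d>J}2^{-d}/K\le N^{-3}$. Bernstein's inequality bounds each failure probability by $2e^{-N^2/3}$. There are at most $N3^N$ cases. □

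By (3), $|\beta_i|$ is at most $N^{-1/2}$ plus the total living weight at depths at most $J$.

## B Proof of the Limited-Feedback Bound

Fix $j$ as in Proposition 4.3 and put $m=2^{j/10}$. A codeword *enters* when it is alive at depth $j$ and about to face another observation. Only one class can enter at any time.

Time $u$ is *active* if the round containing observation $u+1$ has at most $2j$ observations left, including that one. There are at most $2jT$ active times. Order the entrants at active times chronologically, breaking ties by index. Such an entrant is a *follower* if its predecessor entered at most $4j$ active times earlier, and a *leader* otherwise.

A list of observations is *bad* if any of the following holds.

1. There are more than $15\cdot2^j$ entrants.
2. There are more than $3\cdot10^{-4}\,2^j+m$ entrants at active times.
3. There are more than $2m$ followers.
4. At some time, the living weight at depths in $[j,J]$ exceeds $m2^{-j}$.

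### B.1 Fixed schedules rarely give bad runs

**Lemma B.1.** With probability $1-o(1)$ over the codebook, the following holds for every permitted $j$. Under every fixed schedule with at most $10^{-5}K/j$ rounds, the run is bad with probability at most $5\cdot2^{-m}$.

*Proof.* By Lemma 4.2, we may draw the early route bits in advance. Together with the schedule, they fix a *plan*: a sequence of at most $3K$ sites, its round boundaries, and the choice of mean $0$ or $\beta_i$ at each site. There are $e^{O(N\log N)}$ plans.

Execute the whole plan with each $\beta_i$ clipped to $[-1/10,1/10]$. The actual run can be coupled to be a prefix of this list that ends at a round boundary. If the prefix is bad, so is the list. It therefore suffices to treat clipped plans.

*Averaging over codebooks.* Expose each column of the codebook when its site is observed. Let $D$ be a nonempty set of living codewords. Conditional on their new entries all being $+1$, the unclipped $\beta_i$ equals $a+\xi$. Here $\xi$ is symmetric and $0\le a\le\sum_{v\in D}w_v$. Clipping is odd and 1-Lipschitz, so the clipped value has expectation at most $a$. The case $-1$ is symmetric. Hence all of $D$ survives with probability at most $\prod_{v\in D}(1+w_v)/2$.

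The weights of a codeword at positive depths sum to at most one. For distinct codewords $v$ and times $u_v$ not exceeding their classes, it follows that

$$\Pr\{\text{each }v\text{ is alive at time }u_v\}\le\prod_v\big(e\,2^{-u_v}\big). \tag{4}$$

Consider any $a$ classes and any integer $r\ge15a2^j/K$. By (4), they contain at least $r$ entrants with probability at most $(e^2a2^j/(Kr))^r\le2^{-r}$. Conditions 1 and 2 thus each have probability at most $2^{-m}$.

Condition 3 gives $m$ disjoint pairs of entrants, each pair within $4j$ active times. By (4), its probability is at most

$$\big(K(4j+1)(e2^j/K)^2\big)^m\le2^{-m}.$$

For condition 4, fix a time $u$ and let $V$ be the weight in question. Put $t=2^{j-1}\log N$. Convexity gives $e^{tw}-1\le2^j\sqrt N\,w$ for $w\le2^{-j}$. Expanding $e^{tV}$ as a product over codewords and using (4),

$$\mathbb Ee^{tV}\le\exp\big(e\,2^j\sqrt N\,J/K\big)\le e.$$

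A union bound over times gives probability at most $eN^{1-m/2}\le2^{-m}$. The average probability of a bad list is therefore at most $4\cdot2^{-m}$.

*Fixing one codebook.* Replace one class-$k$ codeword by another word, and couple the two clipped processes. In a round starting at time $u$, their means differ by at most $2\min\{1,2^{u-k}\}$ for each of the two words still alive. Also,

$$0.55^u\min\{1,2^{u-k}\}\le0.55^k.$$

By Lemma A.1, the coupling fails with probability at most $6K\cdot0.55^k$. If it succeeds, badness can differ only when one of the two words reaches depth $J$. This has probability at most $2\cdot0.55^{k-J}$.

The replacement thus changes the probability of a bad list by at most $2^{-0.8k}$. The squares of these bounds sum, over all codewords, to at most $2^{-K/2}$. By the bounded-differences inequality (McDiarmid, 1989), the probability of a bad list exceeds its average by $2^{-m}$ for at most a fraction $\exp(-2^{K/2-2m})$ of codebooks. Since $m\le K^{1/100}$, we can take a union bound over all plans and all $j$. □

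### B.2 Proof of Proposition 4.3

Lemmas 3.1 and B.1 show that the policy's run is bad with probability at most $0.01$, provided $j_0$ is large. Stop the analysis when the run becomes bad, or when one of the following occurs:

- an entrant survives $2j$ observations after entering;
- a follower survives $j/2$ observations after entering;
- a leader reaches depth $5$.

By Lemma A.1, the first two events cause the stop with total probability at most $15\cdot2^{-0.72j}+2\cdot2^{-0.33j}$.

Consider the start of a round before the stop. Every entrant from an inactive time is dead. At most one leader is alive, because leaders enter more than $4j$ observations apart. Writing $w$ for its weight, or zero if there is none,

$$|\beta_i|\le N^{-1/2}+m2^{-j}+2m2^{-j/2}+w\le1/j+w. \tag{5}$$

Suppose a leader $v$ faces an observation in this round. We claim that no other leader contributes to (5). This is immediate if $v$ entered before the round. Otherwise, a contributing leader entered fewer than $2j$ observations before the round, and the round has at most $2j$ active times. That would make $v$ a follower.

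Each bias faced by a leader is therefore at most $1/j$ plus its own current weight. These biases sum to at most $2$ before it reaches depth $5$. By Lemma A.1, leaders cause the stop with probability at most

$$(3\cdot10^{-4}\,2^j+m)\,e^22^{5-j}\le0.071+237\cdot2^{-0.9j}.$$

For large $j_0$, the total stopping probability is below $1/8$. Without a stop, (5) is below $1/10$ at every round start, and no codeword survives to time $3K$. The run then does not lock. □

## C Proof of the Arbitrary-Feedback Bound

An unrestricted scheduler can choose sites on which several codewords agree, so that they reinforce one another. We show that it can do this for only a small fraction of the candidates. Put

$$\lambda=\lceil\log_2J\rceil,\qquad g=30\lambda,\qquad \ell=5g,\qquad j=\log_2K+g.$$

### C.1 No policy creates large clusters

**Lemma C.1.** With probability $1-o(1)$ over the codebook, every policy's run has the following properties at all times, except with probability $o(1)$.

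1. For $0\le d\le J$, at most $8\cdot2^d/K+J^3$ codewords are alive at depth $d$.
2. For any $\ell$ unobserved sites, at most $3J^3$ living codewords of depth at most $j+g$ agree on those sites with another such codeword.

*Proof.* Fix a partial word. A violation of property 1 has a *witness* consisting of $r=\lfloor8\cdot2^d/K+J^3\rfloor+1$ living codewords. For each $d$, the expected number of witnesses is at most $(e2^d/(Kr))^r\le2^{-J^3}$.

A violation of property 2 has a witness consisting of $J^3$ disjoint agreeing pairs. For fixed sites, the expected number of agreeing pairs is at most $2^{4g+1-\ell}\le1/2$. The expected number of witnesses is again at most $2^{-J^3}$.

We now use a disjointness argument in the style of Erdős & Tetali (1990). For a partial word $h$, consider all sets that are witnesses at some extension of $h$ by $3J$ observations. Their expected number is at most

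$$(2N)^{3J}(J+1+N^\ell)\,2^{-J^3}\le1/2.$$

Whether a set is such a witness depends only on its own codewords. Hence $2N$ disjoint witnesses exist with probability at most $4^{-N}$. With probability $1-o(1)$, this happens for none of the $3^N$ partial words.

Every witness has size at most $N^3$. The union of a maximal disjoint family therefore gives, for each $h$, a set of at most $2N^4$ codewords that meets every witness.

A violation at time $u\ge3J$ requires a member of the set for time $u-3J$ to survive $3J$ observations. By Lemma A.1, the total probability is at most $N\cdot2N^4\cdot0.55^{3J}=o(1)$. Before time $3J$, every depth exceeds $J\ge j+g$, so no violation is possible. □

### C.2 Proof of Proposition 4.4

Put $\theta=JT/K\le10^{-5}$. We stop the analysis at the first violation of Lemma C.1, or at the first of four further events introduced below. All counts refer to the process up to this common stop.

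**Entrants.** As before, a codeword enters when it is alive at depth $j$ and about to face an observation. Each class has at most $9\cdot2^g$ entrants. Suppose $r$ observations remain in the round when a codeword enters. We call it

- *idle* if $r>J$;
- *isolated* if $\ell\le r\le J$ and no other living codeword of depth at most $j+g$ agrees with it on the next $\ell$ sites;
- *exceptional* otherwise.

There are at most $9JT2^g$ isolated entrants. There are at most $9\ell T2^g+3J^4T\le10\ell T2^g$ exceptional ones.

*Stop if an idle entrant survives $J$ observations.* This has probability at most $9K2^g\,0.55^J=o(1)$. Before the stop, every idle entrant is dead by the end of its round.

**Heavy codewords.** Call a living codeword *heavy* if its depth is at most $5\lambda$. Let $V$ be the total heavy weight at the start of a round. Lemmas A.2 and C.1 give

$$|\beta_i|\le N^{-1/2}+8J/K+J^32^{-5\lambda}+V\le1/J+V. \tag{6}$$

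Call the round *tilted* if $V>0$ and it contains an observation. A non-idle entrant is *assisted* if it faces an observation of a tilted round at a depth in $(g,j]$. A non-idle entrant that reaches depth $g$ unassisted is a *finalist*.

By (6) and Lemma A.1, an entrant becomes a finalist with probability at most $e/K$. Thus

$$\mathbb E\,\#\{\text{isolated finalists}\}\le9e\theta2^g,\qquad \mathbb E\,\#\{\text{exceptional finalists}\}\le10e\theta2^g\ell/J. \tag{7}$$

**Assisted entrants.** *Stop if an assisted entrant becomes heavy.* Until then, every codeword that is heavy at a round start is a finalist. Tilted rounds start at distinct times. By (7) and Lemma A.1, their expected number is at most

$$O(2^g)\sum_{r\ge25\lambda}0.55^r=O(2^{8.5\lambda}).$$

A tilted round can assist only codewords alive at its start at depths in $(g,j]$, together with at most $9J2^g$ new entrants. Conditional on its start, the expected number of these that become heavy is at most

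$$\sum_{d=g+1}^{j}\Big(\frac{8\cdot2^d}{K}+J^3\Big)0.55^{d-5\lambda}+9J2^g\,0.55^{j-5\lambda}=O(2^{-18.5\lambda}).$$

Here the $J^3$ terms give the stated order, and the others total $N^{-0.86}\operatorname{polylog}N$ at most. Multiplying the two estimates, this stop has probability $o(1)$.

**Finalists.** Let $U$ be the sum of $w_v^{1-1/g}$ over living exceptional finalists. *Stop if an isolated finalist reaches depth $5$, or if $U\ge1/(2g)$.* Before the stop, all living finalists have positive depth.

An isolated finalist of class $k$ has survived at least $\ell$ observations since entering. Every other codeword of class at most $k+g$ is therefore dead. In particular, no other finalist is alive alongside it.

Suppose a finalist faces an observation. If it became a finalist during the current round, that round is not tilted. Otherwise it was a living finalist when the round began. In both cases, (6) gives the following bounds.

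- An isolated finalist $v$ faces bias at most $1/J+w_v$.
- An exceptional finalist faces bias at most $1/J+1/(2g)$.

For an isolated finalist, the biases before depth $5$ sum to at most one. By (7) and Lemma A.1, isolated finalists cause the stop with probability at most $9e\theta2^g\cdot e2^{5-g}<0.03$.

Each observation multiplies the conditional mean of an existing term of $U$ by at most

$$2^{-1/g}\big(1+1/J+1/(2g)\big)\le1.$$

A new exceptional finalist adds $2^{1-g}$ to $U$. By (7), the stopped value of $U$ has mean $O(\ell/J)$. It reaches $1/(2g)$ with probability $O(g\ell/J)=o(1)$.

The total stopping probability is at most $0.03+o(1)<1/8$. Without a stop, $V\le1/32$ at every round start, so (6) is below $1/10$. Moreover, no codeword survives to time $3K$, since it would trigger one of the four stops. The run then does not lock. □

## D Proof of the Universal Feedback Bound

Use the policy of Section 5.1 with

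$$\delta=n^{-3},\qquad\gamma=\frac{\delta}{4b},\qquad p=\frac{\gamma^2}{nbq^b},\qquad\tau=\gamma^2p^2.$$

No alarm is raised after a history of zero target probability. We first analyze the policy without caps.

Write $\mathsf d(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$, which is at most $\mathrm{KL}(\mu\|\mu')$ for probability laws. The symbol $\mathbb E_P$ means that the revealed values come from a sample of $P$, independent of the order and coins.

### D.1 Budgets along a target sample

For an unsplit block, call an outcome $x$ *regular* if $\mu(x)>0$ and $|\mu^\otimes(x)/\mu(x)-1|\le\delta$. Let $\xi=\mu^\otimes/\mu-1$ on regular outcomes and $\xi=0$ elsewhere. Put

$$\Delta=\|\mu^\otimes-(1+\xi)\mu\|_1.$$

For split blocks and zero-probability histories, put $\xi=\Delta=0$.

**Lemma D.1.** Summing over all blocks,

$$\sum\mathbb E_P\mathrm{KL}(\mu\|\mu^\otimes)\le b\log q,\qquad\sum\mathbb E_P\xi^2\le6b\log q,\qquad\sum\mathbb E_P\Delta\le24/n.$$

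With whole epochs in place of blocks, the first sum is at most $2n^2\log q$.

*Proof.* The first bound is the standard entropy-profile argument (Lavenant & Zanella, 2025; Chen et al., 2026). Let $\eta_t$ be the entropy of coordinate $t+1$ given the first $t$, averaged over orders. This sequence is nonincreasing and lies in $[0,\log q]$. A block starting after $t$ coordinates contributes

$$\sum_{r=0}^{b-1}(\eta_t-\eta_{t+r})\le b(\eta_t-\eta_{t+b-1}).$$

These bounds telescope. The same argument applies to epochs, whose length is at most $2n^2$. The second bound follows because $\mu\xi^2\le6(\sqrt\mu-\sqrt{\mu^\otimes})^2$ pointwise.

For the third bound, consider position $r$ of an unsplit block. Let $a$ be a value of the first $r-1$ coordinates and $y$ a value of the $r$th. Using $\mu$ also for its marginals, put

$$D_r(a,y)=\big(\sqrt{\mu(a,y)}-\sqrt{\mu(a)\mu(y)}\big)^2.$$

Call $(a,y)$ *deviant* if $D_r(a,y)>\gamma^2\mu(a)\mu(y)$. Along a prefix of positive product probability with no deviant step, $\mu/\mu^\otimes$ lies between $(1-\gamma)^{2b}$ and $(1+\gamma)^{2b}$. A complete outcome of this kind is regular. Summing over the first deviant step gives

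$$\Delta\le\sum_r\sum_{\text{deviant}}\big(\mu(a,y)+2\mu(a)\mu(y)\big)\le6\gamma^{-2}\sum_r\sum_{\text{deviant}}D_r(a,y). \tag{8}$$

Since there is no alarm, the KL chain rule gives $D_r(a,y)\le\tau$. A deviant pair therefore has $\mu(a)<p$ or $\mu(y)<p$.

Fix $r$ and one of these two alternatives. Let $U$ be the coordinates whose value is rare, and let $V$ be the other group. By symmetry of the random order, the expectation for a block starting after $t$ coordinates is unchanged if $U$ is moved to the very end and $V$ immediately after position $t$.

For a fixed value $z$ of $X_U$, the probability $M_t=P(X_U=z\mid\text{first }t\text{ values})$ is then a martingale, given the order. The sum of $D_r$ over the values of $X_V$ equals

$$2\sqrt{M_t}\,\Big(\sqrt{M_t}-\mathbb E\big[\sqrt{M_{t+|V|}}\mid\text{first }t\text{ values}\big]\Big).$$

When $M_t<p$, this is at most $2\sqrt p$ times the conditional decrease of the supermartingale $\min\{\sqrt{M_t},\sqrt p\}$. Different blocks use disjoint time intervals, so the expected total is at most $2p$.

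There are at most $q^b$ values of $z$, and $2b$ choices of $r$ and alternative. Thus (8) sums in expectation to at most $24bq^bp/\gamma^2=24/n$. □

### D.2 Cancellation within one epoch

Fix the coins, the coordinate set of one epoch, and a starting history of positive target probability. Let $P'$ be the conditional target law on the epoch and $\nu$ the product of its marginals. Let $Q_\pi$ be the law generated under the internal order $\pi$, and put $Q'=\mathbb E_\pi Q_\pi$. Index the epoch's blocks by $t$, and define

$$H=\mathsf d(P',\nu),\qquad\Lambda=\mathbb E_\pi\mathbb E_{P'}\sum_t\xi_t^2,\qquad\Gamma=\mathbb E_\pi\mathbb E_{P'}\sum_t\Delta_t.$$

**Lemma D.2.** With an absolute implied constant,

$$\mathsf d(P',Q')=O\big(b\Lambda/n+H/n^3+\Gamma\big).$$

*Proof.* Put $\widetilde Q_\pi=P'\prod_t(1+\xi_t)$. Every partial product is at most $2$. Replacing the block kernels one at a time, from first to last, gives

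$$\widetilde Q_\pi\le2P',\qquad\mathbb E_\pi\|Q_\pi-\widetilde Q_\pi\|_1\le2\Gamma. \tag{9}$$

Let $f=\mathbb E_\pi\sum_t\xi_t$, so that $|f|\le n\delta$. The product differs from $1+\sum_t\xi_t$ by at most $(\sum_t|\xi_t|)^2$. It follows that

$$\mathsf d(P',Q')\le4\mathbb E_{P'}f^2+4n^3\delta^2\Lambda+4\Gamma. \tag{10}$$

Unmarked norms and inner products below are in $L^2(\nu)$. Expanding $P'=(\sqrt\nu+(\sqrt{P'}-\sqrt\nu))^2$ shows that every function $\phi$ satisfies

$$\mathbb E_{P'}\phi^2\le2\|\phi\|^2+2H\|\phi\|_\infty^2,\qquad|\mathbb E_{P'}\phi-\mathbb E_\nu\phi|\le2\sqrt H\|\phi\|+H\|\phi\|_\infty. \tag{11}$$

The first inequality also holds with $P'$ and $\nu$ exchanged.

Take the orthogonal Hoeffding decomposition $f=\sum_Af_A$ under the product law $\nu$. For block $t$, write $B$ for its coordinates and $S$ for the earlier coordinates of the epoch. Then $\mathbb E_\nu[f\mid x_{S\cup B}]=f_t+r_t$, where

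$$f_t=\sum_{A\subseteq S\cup B,\ |A\cap B|\ge2}f_A,\qquad r_t=\sum_{i\in B}\mathbb E_\nu[f\mid x_{S\cup\{i\}}]-(b-1)\mathbb E_\nu[f\mid x_S].$$

We have $\|r_t\|\le\|f\|$ and $|r_t|\le2bn\delta$. Since $\xi_t$ depends only on $x_{S\cup B}$,

$$\|f\|^2=\mathbb E_\pi\sum_t\langle\xi_t,f_t\rangle+\mathbb E_\pi\sum_t\langle\xi_t,r_t\rangle. \tag{12}$$

A set $A$ contributes to at most one $f_t$, and only when its last two elements share a block. Suppose the second-last element is at a given position in a block. The last is then uniform over at least $n$ later positions, fewer than $b$ of which lie in that block. Hence

$$\mathbb E_\pi\sum_t\|f_t\|^2\le(b/n)\|f\|^2.$$

By (11), $\mathbb E_\pi\sum_t\|\xi_t\|^2\le2\Lambda+2n\delta^2H$. Cauchy–Schwarz bounds the first term of (12) by

$$\tfrac12\|f\|^2+b\Lambda/n+b\delta^2H.$$

Given $x_S$, the function $r_t$ is a sum of one-coordinate functions. It has the same mean under $\mu$ and $\mu^\otimes$, so $|\mathbb E_\mu\xi_tr_t|\le2bn\delta\Delta_t$. Applying (11) to $\xi_tr_t$ bounds the second term of (12) by

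$$2bn\delta\Gamma+2n\delta\sqrt H\|f\|+2bn^2\delta^2H.$$

The middle term is at most $\frac14\|f\|^2+4n^2\delta^2H$. Rearranging (12), with $\delta=n^{-3}$ and $b\le n$, gives $\|f\|^2=O(b\Lambda/n+H/n^3+\Gamma)$. Equations (10) and (11) complete the proof. □

### D.3 Combining the epochs

Let $\omega$ record the coins and the coordinate set of each epoch, but not the internal orders. Let $d_k$ be the quantity $\mathsf d(P',Q')$ for epoch $k$. Lemmas D.1 and D.2 give

$$\sum_k\mathbb E_Pd_k\le D:=\frac{C_1\log q}{C_0}$$

for an absolute constant $C_1$. Put $\alpha=\varepsilon/4$, and choose $C_0$ so that $10D^{1/4}\le\alpha$.

Along a target sample, let $z_k=\sqrt{Q'/P'}$, evaluated at the outcome of epoch $k$. Given $\omega$ and the earlier values, $z_k-1$ has mean $-d_k/2$ and second moment at most $d_k$.

Stop the running product of the $z_k$ when it first differs from one by at least $D^{1/4}$. Until then it is at most $2$. Its martingale part has variance at most $4D$, and its total drift has expected absolute value at most $D$. The stopping probability is therefore at most $(2\sqrt D+D)/D^{1/4}\le3D^{1/4}$.

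Consequently, the laws of $(\omega,X)$ under the target and under the policy have total-variation distance

$$\mathbb E_P\Big(1-\prod_kz_k^2\Big)_+\le5D^{1/4}\le\alpha/2. \tag{13}$$

### D.4 Alarms, rounds, and feedback

Let $a_k$ be the policy's probability of an alarm in epoch $k$, given $\omega$ and the values at its start. By (9), $a_k$ is at most twice the corresponding target probability, plus $2\Gamma$. Lemma D.1 and Markov's inequality give

$$\mathbb E_P\sum_ka_k\le\frac{2b\log q}{\tau}+\frac{48}{n}\le a:=\frac{3b\log q}{\tau}.$$

The sum $\sum_k a_k$ is a function of $(\omega,X)$. By (13), it exceeds $a/\alpha$ under the policy with probability at most $3\alpha/2$.

Count the epochs with an alarm for as long as the running sum, including the current term, is at most $a/\alpha$. This count has mean at most $a/\alpha$, so it exceeds $a/\alpha^2$ with probability at most $\alpha$. Each epoch has at most $n$ alarms. The number of alarms thus exceeds

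$$m:=\lceil na/\alpha^2\rceil=2^{O_{q,\varepsilon}(b)}$$

with probability at most $5\alpha/2$.

The final policy ignores all alarms after the first $m$. If it reaches round $\lfloor5L/b\rfloor$, it commits all remaining coordinates. Hence $T\le L/s$.

Without splits, there are at most $2L/b+2n^2$ rounds, and alarms add at most $bm$. By Chebyshev's inequality, heads add at most $2L/b$ rounds, except with probability $b^2/L$. For large $C$, the assumption $2^{Cs}\le L$ implies $2n^2+bm+1\le L/b$ and $b^2/L\le\alpha$. The total error is at most $\alpha/2+5\alpha/2+\alpha=\varepsilon$.

Finally, compare the policy with the same procedure with alarms disabled, whose schedule ignores values. Apply the KL chain rule to the order, the split decisions, and the values. An honored alarm raises the split probability from $1/b$ to $1$ and contributes $\log b$. Every other step contributes zero. Data processing and Lemma 3.1 give

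$$\mathcal F\le m\log b\le2^{Cs}.$$

The scheduler needs only the alarm bit before each block. This proves Theorem 5.1. □
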